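# Throughput Optimality of Joint Transmission Scheduling with CoMP – A Proof by Packet Accounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cellular network with Coordinated Multi-Point (CoMP) Joint Transmission (JT), a packet is either sent by one Base Station (BS), or copied over the backhaul and then sent by two. Grebla, Birand, van de Ven and Zussman showed that, for i.i.d. arrivals with finite second moments, exactly maximizing a queue-length based objective in each subframe is throughput-optimal. We give a short proof of both halves of this theorem that needs no Lyapunov function, drift criterion, comparison policy or separation theorem. If the queues are kept as stacks, a packet contributes to the objective over its lifetime at most the height at which it entered, plus a constant. Inside the capacity region, this bounds the average objective by a fraction of itself plus a constant, and stability follows. The theorem concerns the back-pressure objective analyzed in the original proof. The utility function printed in that paper differs from it in two details, and we show by example that both must be corrected.

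**Keywords:** Coordinated Multi-Point (CoMP), Joint Transmission, Scheduling, MaxWeight, Stability, Queueing Networks.

## I. Introduction

A user near the border of two cells is served more reliably when both BSs transmit to it together. Such a transmission occupies the same time-frequency block at both BSs, and the packet must first cross a backhaul link of limited capacity. The scheduler therefore has to decide which packets are worth the extra resources.

Grebla et al. [7] cast this decision as an integer program, the OFDMA Joint Scheduling (OJS) problem. Their main stability result [7, Theorem 5] assumes i.i.d. arrivals with finite second moments and describes a set $\Lambda$ of arrival rates. Solving OJS exactly with queue-length based weights stabilizes every rate in $\Lambda$, and no policy stabilizes a rate outside the closure $\bar\Lambda$.

We reprove this theorem by comparing the queue lengths seen by departing and by arriving packets. The objective adds up the lengths seen by departing packets, minus those that forwarded packets find in their new queue. Averaged over time, and up to additive constants,

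$$
\text{objective}\ \le\ \text{lengths seen by new packets}\ \le\ \rho\cdot\text{objective},\qquad \rho<1 .
$$

The first inequality holds under any policy, because a packet leaves a stack at the height at which it entered. The second holds because the arrival rate lies in $\Lambda$ and the scheduler maximizes. Hence the average objective is bounded, and so is the average backlog.

This paper makes two contributions: (i) an elementary and complete proof of the theorem for the objective analyzed in [7], which covers short queues, reducible chains and the converse; (ii) two examples showing that this objective cannot be replaced by the literal utility function printed there.

Section II compares our argument with earlier ones. Sections III and IV recall the model and the scheduling problem. Section V states the theorem and the two lemmas behind it, and Section VI concludes. Appendix A proves the theorem. Appendix B contains the examples and two extensions, on which the theorem does not depend.

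## II. Related Work

Throughput optimality of back-pressure (MaxWeight) scheduling is due to Tassiulas and Ephremides [13], who showed that the sum of squared queue lengths has negative drift outside a finite set. The proof in [7] follows this route. It expands the drift, writes a flow as a combination of rate vectors with total coefficient below one, and applies Foster's criterion. It does not argue the converse, and it compares the chosen schedule with saturated ones, which may be unavailable when some queues are short.

The framework of [6], [11] compares the quadratic drift with that of a stationary randomized policy. The shortest treatment we know is that of Walton and Xu [14, Appendix A.3], which combines a drift estimate with a separating hyperplane for the converse. It covers single-hop networks with bounded arrivals in which each queue sends at most one packet per slot, so the difficulty with short queues does not arise. Our argument handles two hops, batches, random losses and unbounded arrivals. It requires no drift computation, no decomposition of the flow, and no policy with spare capacity at every queue.

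Several of our ingredients are known:

- That arrivals and departures see the same queue lengths [3], and that arrivals independent of the state see time averages [10], are classical principles of queueing theory.
- Packet heights are used in adversarial routing [1], [2], where they are summed into a potential.
- Huang et al. [8] use the fixed position of a packet in a last-in-first-out queue to bound delay under back-pressure, with stability established separately.
- The multiplicative slack $\rho$ appears in [7], and our converse is the usual time-averaging argument, as in [6], [11].

We have not seen the two classical principles used together to prove throughput optimality. Note, however, that the heights in a queue of length $L$ add up to $L(L+1)/2$. Lemma 1 below is thus the per-packet counterpart of the quadratic drift identity, as the banker's method is of the potential method in amortized analysis [12]. We claim a more elementary route to the theorem, not a different mechanism of stability.

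## III. Network Model

We use the model of [7]. The BSs are joined by backhaul links, and there are $N$ users. User $n$ has a serving BS and possibly a secondary BS linked to it. Its new packets join a queue $Q_n$, and its forwarded packets wait in a queue $\widehat Q_n$. There are three types of *operations* for user $n$:

1. a single transmission from $Q_n$, which succeeds with probability $p_n$;
2. a joint transmission from $\widehat Q_n$, which succeeds with probability $\hat p_n\ge p_n$;
3. a forwarding from $Q_n$ to $\widehat Q_n$, which always succeeds.

A packet whose transmission fails stays in its queue. A user without a secondary BS has only type 1, and its queue $\widehat Q_n$ is always empty.

Let $\mu_n^{(j)}(t)$ count the successful type-$j$ operations of user $n$ in subframe $t$, and let $W_n(t)$ count its new packets. The queue lengths satisfy

$$
\begin{aligned}
L_n(t+1)&=L_n(t)+W_n(t)-\mu_n^{(1)}(t)-\mu_n^{(3)}(t),\\
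\widehat L_n(t+1)&=\widehat L_n(t)+\mu_n^{(3)}(t)-\mu_n^{(2)}(t).
\end{aligned}
\tag{1}
$$

The arrivals are i.i.d. over time, independent of earlier subframes, with $\mathbb E W_n=\lambda_n$ and $\mathbb E W_n^2<\infty$. We write $\mathbf L(t)$ for the vector of queue lengths, $\mathbf l=(l_n,\hat l_n)_n$ for a generic state, and $|\cdot|$ for the sum of the coordinates of a vector. The initial state is fixed and arbitrary.

### A. Subframe model

In a subframe each BS has $S\ge1$ blocks, and each link can carry $K$ packets. A single transmission uses one block of the serving BS. A joint transmission uses one block with the same index at both BSs.

A *schedule* $\sigma$ specifies how many operations of each type are attempted for each user, subject to these resource limits. It is *feasible at* $\mathbf l$ if it draws no more packets from any queue than that queue holds. With $M=S+K$, we need only three evident properties.

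- **(P1)** A schedule draws at most $M$ packets from any queue.
- **(P2)** Deleting operations from a schedule leaves a schedule.
- **(P3)** One joint transmission alone is a schedule, for any user with a secondary BS.

The *rate vector* $\mathbf r(\sigma)=(r_n^{(j)})\in\mathbb R_+^{3N}$ lists the expected numbers of successful operations. By (P1), the set $R$ of all rate vectors is finite.

A *policy* picks a feasible schedule $\sigma(t)$ in each subframe, possibly using the history and randomization. Given everything up to and including this choice, $\boldsymbol\mu(t)$ has mean $\mathbf r(\sigma(t))$.

## IV. The OFDMA Joint Scheduling (OJS) Problem

In state $\mathbf l$, the operations receive the weights $\mathbf v(\mathbf l)$ given by

$$
v_n^{(1)}=l_n,\qquad v_n^{(2)}=\hat l_n,\qquad v_n^{(3)}=l_n-\hat l_n .
\tag{2}
$$

With these weights, the OJS problem is to attain

$$
U(\mathbf l)=\max\{\mathbf v(\mathbf l)\cdot\mathbf r(\sigma):\ \sigma\text{ is feasible at }\mathbf l\}.
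\tag{3}
$$

By (P1) and (P2), $0\le U(\mathbf l)\le M|\mathbf l|$. We write OJS-OPT for any policy that solves (3) in every subframe and breaks ties by a fixed, possibly randomized, rule depending on the current state. Under OJS-OPT, $\{\mathbf L(t)\}$ is a Markov chain.

The objective in (3) is the one used in the proof of [7, Theorem 5]. It is also displayed in [7, Eq. (12)], with the superscripts (2) and (3) interchanged. The utility $u_Q$ printed in [7, Eq. (4)] is meant to produce it, but differs in two ways:

- It gives a forwarding the weight $\max\{l_n-\hat l_n,0\}$, so an exact solver may forward when $l_n<\hat l_n$.
- It gives a joint transmission the weight $l_n$ instead of $\hat l_n$.

By (P2), the first difference disappears if the solver never forwards when $l_n<\hat l_n$. The next proposition shows that this convention and the weight $\hat l_n$ are both needed. Stability is defined in Section V.

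**Proposition 1.** *For each of the following policies there is a network with $\boldsymbol\lambda\in\Lambda$ that is not stable:*

*(a) exact maximization with $v_n^{(3)}$ replaced by $\max\{l_n-\hat l_n,0\}$, under a suitable tie-breaking rule;*

*(b) exact maximization of the printed $u_Q$, under any tie-breaking rule.*

## V. Queueing Dynamics

A flow $\mathbf f\in\mathbb R_+^{3N}$ is *$\boldsymbol\lambda$-admissible* if

$$
\lambda_n=f_n^{(1)}+f_n^{(3)}\quad\text{and}\quad f_n^{(3)}=f_n^{(2)}\qquad\text{for all }n.
\tag{4}
$$

As in [7], $\Lambda$ is the set of $\boldsymbol\lambda\in\mathbb R_+^N$ for which there are a $\boldsymbol\lambda$-admissible $\mathbf f$ and an $\mathbf r\in\operatorname{conv}(R)$ with $f_n^{(j)}<r_n^{(j)}$ whenever $f_n^{(j)}>0$.

The chain $\{\mathbf L(t)\}$ need not be irreducible, so we follow [13] in interpreting positive recurrence.

**Definition 1.** The chain is *stable* if, from every initial state, it almost surely reaches a positive recurrent state.

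For an irreducible chain this is ordinary positive recurrence.

The first lemma bounds the realized objective by the queue lengths that new packets see. It involves no probability.

**Lemma 1.** *Let $c_0=|\mathbf L(0)|\,(|\mathbf L(0)|+3M)$. For every policy, every sample path and every $T$,*

$$
\sum_{t<T}\mathbf v(\mathbf L(t))\cdot\boldsymbol\mu(t)\ \le\ c_0+\sum_{t<T}\sum_n W_n(t)\big(L_n(t)+W_n(t)+3M\big).
$$

The second lemma bounds what new packets see on average by a fraction of the optimal objective. It concerns a single state.

**Lemma 2.** *If $\boldsymbol\lambda\in\Lambda$, there is a $\rho\in(0,1)$ such that, for every state $\mathbf l$,*

$$
\sum_n\lambda_n l_n\ \le\ \rho\,U(\mathbf l)+2M|\boldsymbol\lambda| .
$$

Substituting Lemma 2 into the expectation of Lemma 1 leads to the first half of the following theorem, which contains [7, Theorem 5] for the objective (3).

**Theorem 1.** *Consider the model of Section III, with any initial state.*

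*(i) If $\boldsymbol\lambda\in\Lambda$, then under OJS-OPT the queue-length process is stable, and*

$$
\sup_{T\ge1}\frac1T\sum_{t<T}\mathbb E|\mathbf L(t)|<\infty .
$$

*(ii) If $\boldsymbol\lambda\notin\bar\Lambda$, then under every policy $\liminf_{T\to\infty}|\mathbf L(T)|/T>0$ almost surely. In particular, no policy stabilizes the network.*

## VI. Conclusions

We derived the throughput optimality of OJS with the weights (2) from one inequality about stacks and one about a single subframe. The block-alignment constraints that make OJS NP-hard [7] enter only through (P1)–(P3). The accounting also explains the weights: what a packet earns on leaving $\widehat Q_n$ is offset, up to a constant, by what it paid to enter.

## References

[1] W. Aiello, E. Kushilevitz, R. Ostrovsky, and A. Rosén. Adaptive packet routing for bursty adversarial traffic. *J. Comput. Syst. Sci.*, 60(3):482–509, 2000.

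[2] B. Awerbuch, P. Berenbrink, A. Brinkmann, and C. Scheideler. Simple routing strategies for adversarial systems. In *Proc. IEEE FOCS'01*, 2001.

[3] R. B. Cooper. *Introduction to Queueing Theory*. North-Holland, 2nd edition, 1981.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I. Wiley, 3rd edition, 1968.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edition, 1971.

[6] L. Georgiadis, M. J. Neely, and L. Tassiulas. Resource allocation and cross-layer control in wireless networks. *Found. Trends Netw.*, 1(1):1–144, 2006.

[7] G. Grebla, B. Birand, P. van de Ven, and G. Zussman. Joint transmission in cellular networks with CoMP – stability and scheduling algorithms. arXiv:1507.02199, 2015.

[8] L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari. LIFO-Backpressure achieves near optimal utility-delay tradeoff. arXiv:1008.4895, 2010.

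[9] X. Lin and N. B. Shroff. The impact of imperfect scheduling on cross-layer congestion control in wireless networks. *IEEE/ACM Trans. Netw.*, 14(2):302–315, 2006.

[10] B. Melamed and W. Whitt. On arrivals that see time averages. *Oper. Res.*, 38(1):156–172, 1990.

[11] M. J. Neely. Stability and capacity regions for discrete time queueing networks. arXiv:1003.3396, 2010.

[12] R. E. Tarjan. Amortized computational complexity. *SIAM J. Algebraic Discrete Methods*, 6(2):306–318, 1985.

[13] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Contr.*, 37(12):1936–1948, 1992.

[14] N. Walton and K. Xu. Learning and information in stochastic networks and queues. arXiv:2105.08769, 2021.

## Appendix A. Proofs

Besides the strong law of large numbers, we use two textbook facts.

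- **(F1)** If a state of a countable Markov chain is transient or null recurrent, then from any initial state the probability of occupying it at time $t$ tends to $0$ [4, Ch. XV].
- **(F2)** The averages of a uniformly bounded martingale difference sequence tend to $0$ almost surely [5, Sec. VII.9].

***Proof of Lemma 1.*** The claim involves only packet counts, so we may treat each queue as a stack. In each subframe, leaving packets are taken from the top, and then entering packets are placed on top. A packet keeps its height $h$ while it is in a stack. By (P1), the stack has length at most $h+M$ at the start of the subframe in which that packet leaves.

In subframe $t$, pay $L_n(t)$ to each packet leaving $Q_n$, charge $\widehat L_n(t)$ to each packet entering $\widehat Q_n$, and pay $\widehat L_n(t)$ to each packet leaving $\widehat Q_n$. By (2), the net payment is $\mathbf v(\mathbf L(t))\cdot\boldsymbol\mu(t)$.

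A packet that enters $\widehat Q_n$ in subframe $t$ has height at most $\widehat L_n(t)+M$ there. Its net gain from $\widehat Q_n$ is therefore at most $2M$, whether or not it has left by time $T$. Hence a packet that starts at height $h$ in either queue gains at most $h+3M$ in total. We have $h\le L_n(t)+W_n(t)$ for a packet of user $n$ generated in subframe $t$, and $h\le|\mathbf L(0)|$ for an initial packet. Summing over all packets proves the lemma. ∎

***Proof of Lemma 2.*** Take $\mathbf f$ and $\mathbf r$ from the definition of $\Lambda$, and choose $\rho\in(0,1)$ with $\mathbf f\le\rho\mathbf r$. Write $\mathbf v=\mathbf v(\mathbf l)$, and let $\mathbf w=\max\{\mathbf v-M,0\}$ coordinatewise.

From any schedule $\sigma$, delete the operations of weight at most $M$. The weight of an operation never exceeds the length of the queue it draws from. By (P1) and (P2), the remainder is thus a schedule feasible at $\mathbf l$, and its objective is at least $\mathbf w\cdot\mathbf r(\sigma)$. So $\mathbf w\cdot\mathbf r(\sigma)\le U(\mathbf l)$ for every $\sigma$, and hence $\mathbf w\cdot\mathbf r\le U(\mathbf l)$. By (4),

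$$
\sum_n\lambda_nl_n=\mathbf v\cdot\mathbf f\ \le\ \mathbf w\cdot\mathbf f+M|\mathbf f|\ \le\ \rho\,U(\mathbf l)+2M|\boldsymbol\lambda| .\qquad ∎
$$

***Proof of Theorem 1.*** (i) Let $u_T=\frac1T\sum_{t<T}\mathbb E\,U(\mathbf L(t))$. This is finite, since $U(\mathbf l)\le M|\mathbf l|$ and the arrivals have finite means.

Divide the inequality of Lemma 1 by $T$ and take expectations. Under OJS-OPT the left side becomes $u_T$. On the right, $\mathbb E[W_n(t)L_n(t)]=\lambda_n\mathbb EL_n(t)$ by independence. Lemma 2 then gives

$$
u_T\le\rho\,u_T+c+\frac{c_0}{T},\qquad c=\sum_n\big(\mathbb EW_n^2+5M\lambda_n\big).
\tag{5}
$$

Thus $u_T\le(c+c_0)/(1-\rho)$ for all $T$.

This bounds the backlog of every user. If $\lambda_n=0$, then $L_n+\widehat L_n$ never increases. If $\lambda_n>0$, Lemma 2 gives $\lambda_nl_n\le U(\mathbf l)+2M|\boldsymbol\lambda|$. If such a user has a secondary BS, then (P3) gives $\hat p_n\hat l_n\le U(\mathbf l)$. Here $\hat p_n>0$, since $p_n=\hat p_n=0$ would force $\lambda_n=0$ by the definition of $\Lambda$. Therefore

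$$
b=\sup_T\frac1T\sum_{t<T}\mathbb E|\mathbf L(t)|<\infty .
$$

Let $A$ be the event that no positive recurrent state is ever visited. Let $F_k$ be the finite set of states with $|\mathbf l|\le k$ that are not positive recurrent. By Markov's inequality, for every $t$,

$$
\mathbb P(A)\le \frac{\mathbb E|\mathbf L(t)|}{k}+\mathbb P(\mathbf L(t)\in F_k).
$$

Averaging over $t$ and using (F1) gives $\mathbb P(A)\le b/k$ for every $k$. Hence $\mathbb P(A)=0$.

(ii) Fix a policy, and let a bar with subscript $T$ denote the average over $t<T$. In particular, $\bar{\mathbf r}_T\in\operatorname{conv}(R)$ is the average of the vectors $\mathbf r(\sigma(t))$. Almost surely, $\bar{\mathbf W}_T\to\boldsymbol\lambda$ and, by (F2), $\bar{\boldsymbol\mu}_T-\bar{\mathbf r}_T\to\mathbf 0$.

Suppose that on such a path $\mathbf L(T)/T\to\mathbf 0$ along a subsequence. By compactness, $\bar{\mathbf r}_T\to\mathbf r\in\operatorname{conv}(R)$ along a further subsequence. Averaging (1) over $t<T$ and passing to the limit shows that $\mathbf r$ is $\boldsymbol\lambda$-admissible. For every $\theta\in(0,1)$, the flow $\theta\mathbf r$ and the vector $\mathbf r$ then show that $\theta\boldsymbol\lambda\in\Lambda$. So $\boldsymbol\lambda\in\bar\Lambda$, a contradiction. ∎

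## Appendix B. Extended Results

### A. The printed utility function

***Proof of Proposition 1.*** Both networks have two users and two BSs joined by a link. In each we find an initial state from which $|\mathbf L(t)|\to\infty$ with positive probability, which rules out stability.

(a) Let $S=1$ and $K=2$, and let each BS serve one user, with $p_n=0.9$ and $\hat p_n=1$. The arrivals are independent Bernoulli variables of mean $2/3$. Single transmissions alone show that $\boldsymbol\lambda\in\Lambda$.

Suppose that $l_1,l_2\le1$ and $\hat l_1+\hat l_2\ge3$. A joint transmission from the longer $\widehat Q_n$ is worth at least $2$, while the single transmissions together are worth at most $1.8$. Forwarding has nonnegative weight. It is therefore optimal to make this joint transmission and to forward every packet in $Q_1$ and $Q_2$. Let the solver do so.

While the state is of this form, $L_n(t+1)=W_n(t)\le1$. After its first step, $\widehat L_1+\widehat L_2$ thus moves as a random walk with mean step $4/3-1>0$. Started from such a state with $l_1=l_2=1$, it stays at or above $3$ and tends to infinity with positive probability.

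(b) Let $S=6$ and $K=1$, and let the same BS serve both users. Take

$$
(p_1,\hat p_1)=(\tfrac13,1),\qquad (p_2,\hat p_2)=(\tfrac14,\tfrac13),
$$

and independent Poisson arrivals with $\boldsymbol\lambda=(1.1,\,1.12)$.

Consider the two schedules that forward one packet of user 1, jointly transmit another, and split the other five blocks between single transmissions to the two users as $(1,4)$ or $(0,5)$. Their average rates are $(\frac16,1,1)$ for user 1 and $(\frac98,0,0)$ for user 2. The flows $(0.15,0.95,0.95)$ and $(1.12,0,0)$ show that $\boldsymbol\lambda\in\Lambda$.

Now suppose that $\widehat L_1=0$ and that the three quantities

$$
L_1-6,\qquad L_2-\widehat L_2-L_1,\qquad 4L_1-3L_2
\tag{6}
$$

are positive. Then $L_2/3>L_1/3>L_2/4$. Every maximizer of the printed $u_Q$ therefore forwards one packet of user 2, makes $J=\min\{6,\widehat L_2\}$ joint transmissions to user 2, and makes $6-J$ single transmissions to user 1.

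Consider an auxiliary process that starts with $\widehat L_1=\widehat L_2=0$ and follows this rule forever, with $L_1$ and $L_2$ allowed to be negative. The increments of $\widehat L_2$ are bounded, are at most $1$, and have conditional mean $-1$ when $\widehat L_2\ge6$. Let $Z$ be the martingale of its centered increments. Considering the last time at which $\widehat L_2<6$ and using (F2), we get, almost surely,

$$
\widehat L_2(t)\le6+2\max_{s\le t}|Z(s)|=o(t).
$$

So joint transmissions succeed at long-run rate $1$. By (F2), $J$ averages $3$, and user 1 is served at rate $(6-3)/3=1$.

The quantities (6) consequently grow at rates $0.1$, $0.02$ and $0.04$. Their changes from time $0$ are almost surely bounded below, and do not depend on $L_1(0)$ or $L_2(0)$. If $(L_1(0),L_2(0))=(5k,6k)$, they start at $5k-6$, $k$ and $2k$. For large $k$, all three stay positive forever with positive probability. On this event the true process coincides with the auxiliary one and diverges. ∎

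### B. Other subframe models

The proof of Theorem 1 uses the resource limits only through (P1)–(P3). It therefore also applies with link-dependent capacities, with forwardings that may fail and leave the packet in $Q_n$, and with finitely many modulation and coding schemes. Two conditions are needed: the packets of a user have equal size, and each user with a secondary BS has a joint transmission that fits in a subframe and succeeds with positive probability. One takes this probability as $\hat p_n$, and takes $M$ to be the largest number of packets that a schedule can draw from one queue.

### C. Approximation algorithms

Let $0<\alpha\le1$. Suppose that a rule depending only on the current state always picks a feasible schedule with $\mathbf v(\mathbf l)\cdot\mathbf r(\sigma)\ge\alpha U(\mathbf l)$, and that $\boldsymbol\lambda/\alpha\in\Lambda$. Applying Lemma 2 to $\boldsymbol\lambda/\alpha$ turns (5) into

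$$
\alpha u_T\le\alpha\rho\,u_T+c+c_0/T ,
$$

and the rest of the proof is unchanged. Such a rule thus stabilizes every arrival rate in $\alpha\Lambda$. This is the familiar guarantee for imperfect scheduling; see, e.g., [9].
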